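\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}{Algorithm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\gro}{\gamma_{\mathrm{RO}}}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{Plant-Independent Convergence Rates for Wasserstein Distributionally Robust Regret-Optimal Control\\ with White Nominal Noise}
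\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon Wasserstein distributionally robust regret-optimal (DR-RO) control with full information, linear time-invariant controllers and white nominal noise. Kargin, Hajar, Malik and Hassibi compute the optimal controller by a fixed-point iteration, each step of which solves one Wiener--Hopf problem. We show that the number of exact steps required can be bounded without reference to the dynamics of the plant. For scalar disturbances, their iteration converges globally and linearly at a rate that depends only on the margin $\mu=1-\gro/\gamma>0$ between the dual parameter $\gamma$ and the optimal worst-case regret $\gro$. For vector disturbances it can be unstable, and we prove the same rate for a two-sided version. Our global constant is exponentially small in $1/\mu$, while the asymptotic contraction factor is at most $1-\mu^2/12$. With one disturbance or one control input, a damped version has a global bound polynomial in $1/\mu$. For such plants, $O(\eps^{-9}\log^3(1/\eps))$ Wiener--Hopf steps and one regret-optimal design give $(1+\eps)$-optimal controllers for all radii, whatever the order, poles and gain of the plant. For general plants the count depends only on $\eps$, exponentially, up to a factor logarithmic in the number of channels.
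\end{abstract}

\section{Introduction}

A synthesis method is most useful when its effort can be predicted before the plant is known. High order and light damping often make iterative methods slow, and they are also common reasons to ask for robustness. This paper asks whether they slow down distributionally robust design.

\paragraph{Distributionally Robust Regret-Optimal (DR-RO) Control.}
Regret-optimal control compares a causal controller with a clairvoyant one \cite{sabag}. DR-RO control minimizes the largest expected regret over a Wasserstein ball of disturbance laws. In finite horizon it is a semidefinite program whose size grows with the horizon \cite{taha}. Kargin et al.\ \cite{source} treat the infinite horizon. They show that the optimal controller is determined by a finite matrix, although it is generally irrational, and they compute this matrix by a fixed-point iteration. They leave open its convergence and its extension to multivariable plants.

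\paragraph{Known Convergence Guarantees.}
Related iterations were proposed for the distributionally robust LQR \cite{hajar} and for mixed $H_2/H_\infty$ control \cite{malik}. Both papers observe exponential convergence numerically, and prove convergence for plants with one state and one disturbance. For DR-RO control, \cite{icml} uses the Frank--Wolfe method instead and obtains an $O(1/k)$ bound, with constants that depend on the plant, the radius and the frequency grid. Frank--Wolfe methods are also used in finite horizon \cite{taskesen,nylof}.

The obstacle to a uniform bound is that the worst-case spectrum can have arbitrarily high and narrow peaks. The curvature of the Wasserstein penalty degenerates at these peaks, so the usual strong concavity argument gives a rate that deteriorates with their height.

\subsection{Contributions}
All results concern the setting of \cite{source}: full information, linear time-invariant (LTI) controllers, and nominal noise with identity covariance. We count exact Wiener--Hopf steps. The arithmetic cost of one step still depends on the plant.

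\paragraph{A Rate That Depends Only on the Margin.}
For every $\gamma>\gro$, each step removes a fraction of the dual gap that depends only on $\mu=1-\gro/\gamma$ (Theorem~\ref{thm:rate}). The order, the poles and the numbers of inputs and disturbances do not enter. This holds for the iteration of \cite{source} when the disturbance is scalar, and for a two-sided version in general. The original matrix iteration can be unstable (Proposition~\ref{prop:unstable}).

\paragraph{A Polynomial Bound by Damping.}
The global constant in Theorem~\ref{thm:rate} is exponentially small in $1/\mu$. With one disturbance or one control input, averaging the iterates gives a bound polynomial in $1/\mu$ (Theorem~\ref{thm:damped}).

\paragraph{Near-Optimal Controllers for Every Radius.}
For a prescribed relative accuracy, the margin drops out as well (Theorem~\ref{thm:universal}). With one disturbance or one control input, the number of steps is polynomial in $1/\eps$ and depends on nothing else. In general it is exponential in $\eps^{-1}\log(1/\eps)$ and logarithmic in the number of channels.

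\medskip
The proofs borrow several ideas. Reweighted least squares for minimax approximation goes back to Lawson \cite{lawson}. Baggio \cite{baggio} uses a dual objective as a Lyapunov function for another spectral fixed-point iteration. Analytic cutoffs are standard in the interpolation of Hardy spaces \cite{kislyakov}, and our passage from $L_2$ to a nearby $L_q$ follows Meyers \cite{meyers}. The damped iteration is analyzed with an entropy potential in the manner of Arimoto \cite{arimoto}.

\section{Preliminaries and Problem Setup}

\subsection{Notations}
Functions are matrix-valued on the unit circle and have real Fourier coefficients, and $\int$ is the average over the circle. We write $\ip{X,Y}=\int\tr X^*Y$, $\nm{X}_q^q=\int\tr(X^*X)^{q/2}$ and $\nm{X}=\nm{X}_2$. The essential supremum of the operator norm is $\nm{X}_\infty$. A function is \emph{causal} if it contains only the powers $z^{-t}$, $t\ge0$, and then $X(\infty)=\int X$. The causal and strictly anticausal projections are $\Pi_+$ and $\Pi_-$, and $H_\infty$ is the space of bounded causal functions.

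We call $L$ \emph{outer} if $L,L^{-1}\in H_\infty$. Every bounded, uniformly positive definite $M$ equals $LL^*$ for an outer $L$, unique up to a constant unitary factor on the right \cite{wm}. The letters $\kappa,\kappa_0,\kappa_1$ denote positive absolute constants, and $\kappa$ may change from line to line.

\subsection{Distributionally Robust Regret-Optimal Control}
Consider the stabilizable plant of \cite{source}, with matrices $(A,B_u,B_w)$, $n$ states, $d$ control inputs, $p$ disturbances and cost weights $Q,R\succ0$. Let $P$ be the stabilizing LQR Riccati solution and $A_K$ the closed-loop matrix. Set
\[
\bar A=A_K^*,\quad \bar C=-(R+B_u^*PB_u)^{-1/2}B_u^*,\quad \bar D=A_K^*PB_w,\quad T(z)=\bar C(z^{-1}I-\bar A)^{-1}\bar D .
\]
We assume $T\ne0$. Controllers are parametrized as $K=K_{H_2}+\Delta^{-1}X$ with $X\in H_\infty$, where $K_{H_2}$ is the $H_2$ controller and $\Delta$ is the LQR spectral factor. The regret operator of $K$ is $C_K=(T-X)^*(T-X)$. The regret-optimal controller attains $\gro=\min_K\nm{C_K}_\infty$ \cite{sabag}. By \cite[Theorem 5]{source}, the worst-case expected regret at Wasserstein radius $r$ is
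\begin{equation}\label{eq:R}
\mathcal R(K,r)=\inf_{\gamma>\nm{C_K}_\infty}\ \gamma r^2+\gamma\int\tr\big[(I-\gamma^{-1}C_K)^{-1}-I\big].
\end{equation}
We take \eqref{eq:R} as our starting point.

\begin{problem}[DR-RO Control]
Given $r>0$, find $K$ that attains $\mathcal R_\star(r)=\inf_K\mathcal R(K,r)$.
\end{problem}

Fix $\gamma>\gro$, and put $\mu=1-\gro/\gamma$, $G=\gamma^{-1/2}T$ and $\cE=G+H_\infty$. We identify a controller with its error $E=\gamma^{-1/2}(T-X)\in\cE$. The regret-optimal controller has error $E_{\rm RO}$, with $\nm{E_{\rm RO}}_\infty^2=1-\mu$.

\begin{problem}[Suboptimal DR-RO Control]\label{prob:sub}
Minimize $\int\tr[(I-E^*E)^{-1}-I]$ over $E\in\cE$ with $\nm{E}_\infty<1$.
\end{problem}

The objective depends only on the singular values of $E$. Transposition therefore maps Problem~\ref{prob:sub} for $G$ onto the same problem for $G^\top$, and preserves $\mu$.

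\subsection{The Dual Problem}
A \emph{weight} is a bounded $p\times p$ function $M\succeq I$. A \emph{Wiener--Hopf step} computes its outer factor $L$, together with
\[
S=\Pi_-(GL),\qquad E_M=SL^{-1}\in\cE .
\]
For each $E\in\cE$ we have $\nm{EL}^2=\nm{S}^2+\nm{(E-E_M)L}^2$. Hence $E_M$ is the best response to the disturbance spectrum $M$. The dual objective is
\[
J(M)=\nm{S}^2-\nm{M^{1/2}-I}^2 .
\]
The next lemma restates the optimality conditions of \cite[Theorem 9]{source}. We include a proof because we need the optimizer to be bounded.

\begin{lemma}[Saddle Point]\label{lem:saddle}
The function $J$ has a unique maximizing weight $M_\star$. The error $E_\star=E_{M_\star}$ satisfies $E_\star^*E_\star=I-M_\star^{-1/2}$ and is the unique solution of Problem~\ref{prob:sub}. Both problems have the value $J_\star=\int\tr(M_\star^{1/2}-I)$, which is the same for $G$ and $G^\top$.
\end{lemma}

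We write $\gap(M)=J_\star-J(M)$. Note that $\gap(I)\le J_\star$.

\section{Main Theoretical Results}
Theorem~\ref{thm:rate} shows that the margin alone controls the dual problem. Theorem~\ref{thm:universal} then removes the margin. Proofs are in Appendix~\ref{app}.

\subsection{A Contraction Governed by the Margin}
Let $\beta(x)=\frac12(1+\sqrt{1+4x})$ and $\psi=\beta^2$, so that $\beta^2-\beta=x$. We consider two updates of a weight $M$:
\begin{align}
M^+&=\psi(S^*S), &&\text{a weight for $G$, if $p=1$;}\label{eq:one}\\
M^+&=\psi(SS^*)^\top, &&\text{a weight for $G^\top$, for any $p$ and $d$.}\label{eq:two}
\end{align}
The first is the iteration of \cite{source}. The second alternates between $G$ and $G^\top$, and agrees with the first if $p=d=1$. For a weight that belongs to $G^\top$, all quantities refer to the transposed problem. Given $L$, we normalize the outer factor $L_\star$ of $M_\star$ by $(L_\star^{-1}L)(\infty)\succ0$.

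\begin{theorem}[Plant-Independent Contraction]\label{thm:rate}
For every plant, every $\gamma>\gro$ and every weight $M$,
\begin{equation}\label{eq:growth}
\nm{E_M-E_\star}^2\le\gap(M),\qquad \nm{L-L_\star}^2\le 3\mu^{-2}\gap(M).
\end{equation}
The updates \eqref{eq:one} and \eqref{eq:two} satisfy $\gap(M^+)\le(1-\theta)\gap(M)$, where
\begin{equation}\label{eq:theta}
\theta=\max\left\{\Big(\frac{\mu}{5}\Big)^{48/\mu},\ \frac{\mu^2}{12(1+2\nm{L-L_\star}_\infty)^2}\right\}.
\end{equation}
\end{theorem}

The first term of \eqref{eq:theta} is numerically tiny, but it holds at every weight of every plant. The second term is the useful one near the solution.

\subsection{Near-Optimal Control for Every Radius}

\begin{theorem}[Uniform Complexity]\label{thm:universal}
Let $0<\eps\le1/2$ and $m=\min(p,d)$. For every plant, Algorithm~\ref{alg:all} returns $O(\eps^{-1}\log(1/\eps))$ controllers such that, for each $r>0$, one of them satisfies
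\[
\mathcal R(K,r)\le(1+\eps)\,\mathcal R_\star(r).
\]
It uses one regret-optimal design and two scalar Hilbert transforms per controller. Its total number of Wiener--Hopf steps is at most
\[
\kappa\,\eps^{-9}\log^3(1/\eps)\quad\text{if }m=1,\qquad\qquad \eps^{-\kappa/\eps}\log(2m)\quad\text{in general.}
\]
\end{theorem}

\section{Algorithms for Controller Synthesis}

\subsection{The Fixed-Point Iteration}
By \cite[Lemma 11]{source},
\begin{equation}\label{eq:ss}
S=\gamma^{-1/2}\bar C(z^{-1}I-\bar A)^{-1}\bar B,\qquad \bar B=\int(I-z\bar A)^{-1}\bar DL .
\end{equation}
Thus only one finite matrix passes from each step to the next.

\begin{algo}[Two-Sided Iteration]\label{alg:two}
Start from any weight $M_0$. At step $k$, factor $M_k=L_kL_k^*$, compute $S_k$ by \eqref{eq:ss}, and set $M_{k+1}=\psi(S_kS_k^*)^\top$. Then replace $(\bar A,\bar C,\bar D)$ by $(\bar A^\top,\bar D^\top,\bar C^\top)$. The current error $E_k$ is $S_kL_k^{-1}$, transposed if $k$ is odd.
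\end{algo}

\begin{corollary}[Global Linear Convergence]\label{cor:conv}
Let $\gamma>\gro$. From any initial weight, Algorithm~\ref{alg:two} satisfies
\[
\nm{E_k-E_\star}^2\le\gap(M_k)\le\big(1-(\mu/5)^{48/\mu}\big)^k\gap(M_0).
\]
Moreover, $\nm{E_k-E_\star}_\infty\to0$ and $\gap(M_{k+1})\le(1-\mu^2/12+o(1))\gap(M_k)$, where the $o(1)$ term may depend on the plant and on $M_0$. If $p=1$, the same holds for the iteration \eqref{eq:one}.
\end{corollary}

\subsection{Damping}
Suppose that $p=1$. The case $d=1$ reduces to this one by transposition.

\begin{algo}[Damped Iteration]\label{alg:damp}
Fix $\alpha\in(0,1)$ and set $\Sigma_0=0$. At step $k$, perform the Wiener--Hopf step for $M_k=\psi(\Sigma_k)$ and set $\Sigma_{k+1}=(1-\alpha)\Sigma_k+\alpha S_k^*S_k$. Return the weight with the largest value of $J$.
\end{algo}

By \eqref{eq:ss}, it suffices to store a running average of the $n\times n$ matrices $\bar B_k\bar B_k^*$.

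\begin{theorem}[Polynomial Rate]\label{thm:damped}
Let $p=1$, $\gamma>\gro$ and $0<\eps<1$. With $\alpha=\kappa_0\mu^3/\log(2/(\mu\eps))$ for a suitable $\kappa_0$, Algorithm~\ref{alg:damp} finds a weight with $\gap(M)\le\eps J_\star$ within $\kappa\mu^{-6}\log^3(2/(\mu\eps))$ steps.
\end{theorem}

\subsection{From a Weight to a Robust Controller}
A small gap makes $E_M$ close to $E_\star$ in $L_2$. This does not exclude a narrow peak in $E_M$, which the adversary would exploit. We remove such peaks by blending $E_M$ with $E_{\rm RO}$. For a real function $v\in L_2$, let $h[v]$ be the causal function with real part $v$ and real mean. It is given by one Hilbert transform, and $\nm{h[v]}\le\sqrt2\,\nm{v}$.

\begin{algo}[Synthesis for All Radii]\label{alg:all}
Let $\eta=\eps/40$, and compute $\gro$ and the regret-optimal controller. For $\gamma_i=(1+\eta)^i\gro$, $i=1,2,\dots$, up to the first $\gamma_i\ge2\gro/\eta$, do the following.
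\begin{enumerate}
\item Find $M$ with $\gap(M)\le\eta^{3/\eta}J_\star/m$. Use Algorithm~\ref{alg:damp} if $m=1$, and Algorithm~\ref{alg:two} with $M_0=I$ otherwise.
\item Let $h_1=h[\log\max(1,\sigma_{\max}(E_M))]$ and $h_2=h[\eta^{-1/\eta}\mathbf 1_{\{|h_1|>\eta\}}]$.
\item Output the controller with error $\widehat E=E_{\rm RO}+\e^{-h_1}(1+h_2)^{-\eta}(E_M-E_{\rm RO})$.
\end{enumerate}
\end{algo}

\section{Examples}
We give two analytic examples. Appendix~\ref{app:ex} realizes both by LQR plants.

\paragraph{The Rate Must Depend on the Margin.}
Let $G=\sqrt{1-\mu}\,z$. A constant weight $M=a^2$ is mapped to $b^2$, where $b^2-b=(1-\mu)a^2$, and $\gap(M)=\mu(a-1/\mu)^2$. The ratio of successive gaps therefore tends to $\big(\frac{2-2\mu}{2-\mu}\big)^2\ge1-2\mu$.

\paragraph{The One-Sided Matrix Iteration Can Fail.}
For $p>1$, the map in \cite[Theorem 13]{source} takes the next outer factor from $L^*L=\psi(S^*S)$. The normalization suggested there is $L(\infty)\succ0$.

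\begin{proposition}\label{prop:unstable}
There are a plant with $n=3$ and $p=d=2$, and a $\gamma>\gro$, for which the Jacobian of this map at the optimal fixed point has an eigenvalue of modulus greater than $2$.
\end{proposition}

\section{Conclusion and Future Works}
In full-information DR-RO control with white nominal noise, the number of Wiener--Hopf steps can be bounded independently of the order and poles of the plant. For a fixed relative accuracy it is independent of the radius as well. The global constants obtained here are too large to guide practice. We have not proved a global bound polynomial in $1/\mu$ for the undamped iteration, or for any iteration when $\min(p,d)>1$. Colored nominal noise and measurement feedback also remain to be treated.

\appendix
\section{Proofs of Theorems}\label{app}

For causal $X\in L_2$, let $\cH X=\Pi_-(GX)$ and $\cQ=I-\cH^*\cH$. Any $E\in\cE$ may replace $G$ in $\cH$ and in $\cH^*=\Pi_+G^*$. The choice $E_{\rm RO}$ shows that $\mu I\preceq\cQ\preceq I$. Define
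\[
j(X)=2\nm{X}_1-\ip{X,\cQ X}-p,\qquad\text{so that}\quad J(M)=j(L).
\]
To a weight $M$ we attach $E=E_M$ and
\[
\sA=(L^*L)^{1/2},\quad U=L\sA^{-1},\quad \sB=\beta(S^*S),\quad \rho=\cQ L-\Pi_+U,\quad \Gamma=E^*E-I+M^{-1/2}.
\]
Then $\sA,\sB\succeq I$, the function $U$ is unitary, and
\begin{equation}\label{eq:Gamma}
U^*\Gamma U=\sA^{-1}(\sB^2-\sB)\sA^{-1}-I+\sA^{-1},\qquad \Pi_+(\Gamma L)=-\rho .
\end{equation}
For positive definite matrices, put $\iota(N)=\tr(N-I-\log N)$ and
\[
D(X,Y)=\tr\,(X-Y)Y^{-1}(X-Y)=\tr(X^2Y^{-1}-2X+Y).
\]

\subsection{Auxiliary Lemmas}
Part (b) of the first lemma is a continuity estimate for spectral factors; compare \cite{barclay}.

\begin{lemma}\label{lem:ent}
(a) If $X,Y\succeq I$, then $\iota(XY^{-2}X)\le2D(X,Y)$.
(b) If $W$ is outer and $W(\infty)\succ0$, then $\nm{W-I}^2\le\int\iota(WW^*)$.
\end{lemma}
\begin{proof}
(a) Let $x_i,y_j$ be the eigenvalues, and let $\pi_{ij}$ be the doubly stochastic matrix of squared overlaps of the eigenvectors. With $t=x_i/y_j$, the two sides are $\sum\pi_{ij}(t^2-1-2\log t)$ and $\sum\pi_{ij}\,2y_j(t-1)^2$. Since $\min(1,t)\ge1/y_j$,
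\[
t^2-1-2\log t=(t-1)^2+2\int_1^t\frac{s-1}{s}\,ds\le(1+y_j)(t-1)^2 .
\]
(b) Expand the square and use $\tr(W(\infty)-I)\ge\log\det W(\infty)=\frac12\int\log\det WW^*$.
\end{proof}

\begin{lemma}\label{lem:Lq}
Let $\tau=\mu/8$ and $q=2/(1-\tau)$. On $L_q$, the operators $\Pi_\pm$ have norm at most $\e^{2\tau}$, and $\cQ^{-1}\Pi_+$ has norm at most $2^{-\tau}\cdot4/\mu$.
\end{lemma}
\begin{proof}
We use H\"older's inequality and Riesz--Thorin interpolation for the norms $\nm\cdot_q$, both of which hold with constant one \cite{px}. The $L_4$ bound is M.~Riesz's argument. Let $f$ be a Hermitian trigonometric polynomial with conjugate function $\tilde f$. Then $\int\tr(f+\mathrm i\tilde f)^4=\tr(\int f)^4\le\nm f_4^4$. The real part gives $\nm{\tilde f}_4^4\le6\nm f_4^2\nm{\tilde f}_4^2$. By Hermitian dilation, $\nm{\tilde f}_4\le\sqrt6\,\nm f_4$ for all matrix functions. So $\Pi_\pm$ has norm at most $1+\sqrt6/2<\e$ on $L_4$. Interpolation with $L_2$ gives the first claim.

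It follows that $\cH^*\cH=\Pi_+E_{\rm RO}^*\Pi_-E_{\rm RO}$ has norm at most $(1-\mu)\e^{\mu/2}\le\e^{-\mu/2}$ on $L_q$. The Neumann series bounds $\cQ^{-1}\Pi_+$ by $\e^{\mu/4}/(1-\e^{-\mu/2})\le3.3/\mu$.
\end{proof}

\subsection{The Ascent Identity and Proof of Lemma~\ref{lem:saddle}}

\begin{lemma}\label{lem:ascent}
For either update, $\gain:=J(M^+)-J(M)$ satisfies $\gain\ge\int D(\sA,\sB)$ and $\gain\ge\nm\rho^2$.
\end{lemma}
\begin{proof}
Let $L^+$ be the outer factor of $M^+$. Put $L'=L^+I_d$ for \eqref{eq:one} and $L'=(L^+)^\top$ for \eqref{eq:two}. Let $S'=\Pi_-(L'G)$ and $V=S^*L'^{-1}$. In both cases $V$ is strictly causal, and
\[
VV^*=I-\sB^{-1},\qquad J(M^+)=\nm{S'}^2-\nm{\sB-I}^2 .
\]
For \eqref{eq:two} this uses $\beta(0)=1$ and the fact that $SS^*$ and $S^*S$ have the same nonzero eigenvalues. Strict causality gives
\[
\int\tr LVS'=\int\tr LVL'G=\int\tr S^*GL=\nm S^2 .
\]
With $Y=S'^*-LV$, we obtain $\nm{S'}^2=\nm Y^2+2\nm S^2-\int\tr\sA^2(I-\sB^{-1})$. Substituting $S^*S=\sB^2-\sB$ yields
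\begin{equation}\label{eq:ascent}
\gain=\nm Y^2+\int D(\sA,\sB).
\end{equation}
Next, $S=L'^*V^*$ and $V^*$ is strictly anticausal. Hence $\cH^*S=\Pi_+(S'^*V^*)=\Pi_+(L-L\sB^{-1}+YV^*)$, and so
\[
\rho=\Pi_+\left(\begin{bmatrix}U(\sA-\sB)\sB^{-1/2}&-Y\end{bmatrix}\begin{bmatrix}\sB^{-1/2}\\V^*\end{bmatrix}\right).
\]
The last factor is an isometry, so \eqref{eq:ascent} gives $\nm\rho^2\le\gain$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
We have $J(M)\le2\sqrt p\,\nm L-\mu\nm L^2$. Thus $J$ is bounded above, and $\nm S\le\nm L$ is bounded on each superlevel set of $J$. By Lemma~\ref{lem:ascent}, the supremum $J_\star$ is the same for $G$ and $G^\top$.

Take a maximizing sequence for $G^\top$. Its functions $S$ are bounded in a finite-dimensional space, so a subsequence converges uniformly. The weights \eqref{eq:two} then converge uniformly to a weight $M_\star$ for $G$. Since $\nm S^2=\min_E\int\tr EME^*$ is monotone and homogeneous in $M$, the function $J$ is continuous under uniform convergence of weights. So $M_\star$ is a maximizer.

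At $M_\star$ the gain vanishes. Hence $\sA=\sB$ there, and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:opt}
E_\star^*E_\star=I-\sC^{-1},\qquad \cQ L_\star=\Pi_+U_\star,\qquad\text{where }\sC=M_\star^{1/2}.
\end{equation}
In particular $J_\star=\int\tr(\sC-I)$. Completing the square shows that the objective of Problem~\ref{prob:sub} at a feasible $E'$ is at least
\[
\nm{E'L_\star}^2-\nm{\sC-I}^2=J_\star+\nm{(E'-E_\star)L_\star}^2,
\]
with equality at $E_\star$. Finally, for any weight, $\nm S^2=\nm{E_\star L}^2-\nm{(E_\star-E)L}^2$. With \eqref{eq:opt} this gives
\begin{equation}\label{eq:gap}
\gap(M)=\int D(M^{1/2},\sC)+\nm{(E_\star-E)L}^2,
\end{equation}
so $M_\star$ is unique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
Write $\delta=L-L_\star$ and $\gap=\gap(M)$. We may assume $\gap>0$. We must show that $\gain\ge\theta\gap$.

\paragraph{Step 1: Quadratic Growth.}
The first bound in \eqref{eq:growth} follows from \eqref{eq:gap} and $M\succeq I$. For causal $X\in L_2$, \eqref{eq:opt} gives
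\[
\mu\nm X^2\le\ip{X,\cQ X}=\ip{X,\sC^{-1}X}+\nm{\Pi_+(E_\star X)}^2 .
\]
Since $\nm{\sC^{-1}X}=\nm{L_\star^{-1}X}$ and $\nm{E_\star}_\infty\le1$, it follows that
\begin{equation}\label{eq:coercive}
\mu\nm X\le\nm{L_\star^{-1}X}+\nm{\Pi_+(E_\star X)} .
\end{equation}
Take $X=\delta$. Lemma~\ref{lem:ent} with $W=L_\star^{-1}L$ gives $\nm{L_\star^{-1}\delta}^2\le2\int D(M^{1/2},\sC)$. Also $\Pi_+(E_\star\delta)=(E_\star-E)L$. By \eqref{eq:gap} and Cauchy--Schwarz,
\begin{equation}\label{eq:x}
\nm\delta\le x:=\sqrt{3\gap}/\mu .
\end{equation}

\paragraph{Step 2: Comparison with a Truncated Optimum.}
Let $Y\in H_\infty$. From $\nm X_1\ge\re\ip{U_\star,X}$ and \eqref{eq:opt},
\begin{equation}\label{eq:lower}
j(L_\star+Y)\ge J_\star-\nm Y^2 .
\end{equation}
In the other direction, $\nm{\cH X}\le\nm{EX}$ and $2\nm X_1\le\int\tr(M^{-1/2}XX^*+M^{1/2})$, with equality in both at $X=L$. Hence $j(X)-J(M)\le\ip{X,\Gamma X}-\ip{L,\Gamma L}$. Let $\chi\in H_\infty$ be a contraction, and apply both bounds to $X=L-\chi\delta=L_\star+(I-\chi)\delta$. Using $\Pi_+(\Gamma L)=-\rho$, we get
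\begin{equation}\label{eq:compare}
\gap\le2\nm\rho\nm\delta+\ip{\delta,[\chi^*\Gamma\chi+(I-\chi)^*(I-\chi)]\delta}.
\end{equation}

\paragraph{Step 3: Choice of the Cutoff.}
Let $N=U\sA\sB^{-2}\sA U^*$ and $Z=U(\sB^{-1}-\sA^{-1})U^*$. Expanding $(\sA^{-1}-\sB^{-1})\sB(\sA^{-1}-\sB^{-1})\succeq0$ and using \eqref{eq:Gamma} gives
\[
\Gamma\preceq N^{-1}-I+Z .
\]
We have $\nm Z_\infty\le1$ and $\nm Z^2=\nm{\sB^{-1}(\sA-\sB)\sA^{-1}}^2\le\int D(\sA,\sB)\le\gain$.

Let $\chi$ be outer, with $\chi(\infty)\succ0$ and $\chi\chi^*=\min(N,1)$ in the sense of functional calculus. Then $\chi^*(N^{-1}-I)\chi\preceq I-\chi^*\chi$. By Lemmas~\ref{lem:ent} and~\ref{lem:ascent}, $\nm{I-\chi}^2\le\int\iota(N)\le2\gain$. The bracket in \eqref{eq:compare} is therefore at most
\[
\Omega=(I-\chi)+(I-\chi)^*+\chi^*Z\chi,\qquad\text{with}\quad\nm\Omega_\infty\le5,\quad\nm\Omega\le4\sqrt{\gain}.
\]
By \eqref{eq:x} and Lemma~\ref{lem:ascent},
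\begin{equation}\label{eq:key}
\gap\le x\,\big(2\sqrt{\gain}+\nm{\Omega\delta}\big).
\end{equation}
The bound $\nm{\Omega\delta}\le4\sqrt{\gain}\,\nm\delta_\infty$ now gives the second term of \eqref{eq:theta}.

\paragraph{Step 4: Higher Integrability.}
By \eqref{eq:opt},
\[
\delta=\cQ^{-1}\rho+\delta_1,\qquad \delta_1=\cQ^{-1}\Pi_+(U-U_\star).
\]
The singular values of $L$ are at least one. So $U$ is the pointwise Frobenius projection of $L$ onto the convex set of contractions, and likewise for $U_\star$. Hence $\nm{U-U_\star}\le\nm\delta\le x$. Also $\nm{U-U_\star}_\infty\le2$, so $\nm{U-U_\star}_q\le2^\tau x^{1-\tau}$. Lemma~\ref{lem:Lq} gives $\nm{\delta_1}_q\le4x^{1-\tau}/\mu$. Since $\nm\Omega_{2/\tau}\le5\gain^{\tau/2}$, H\"older's inequality yields
\[
\nm{\Omega\delta}\le\frac5\mu\sqrt{\gain}+\frac{20}\mu\gain^{\tau/2}x^{1-\tau}.
\]
Put $y=\sqrt{\gain}/x$. Then $y\le1$, because $\gain\le\gap$. Dividing \eqref{eq:key} by $x^2$ gives $\mu^2/3\le27y^\tau/\mu$, so $y^\tau\ge(\mu/5)^3$. Therefore $\gain=y^2x^2\ge(\mu/5)^{48/\mu}\gap$. \qed

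\subsection{Proof of Corollary~\ref{cor:conv}}
The first claim follows by iterating Theorem~\ref{thm:rate}. Since $J(M_k)$ increases, the $S_k$ are bounded in finite-dimensional spaces of smooth functions. So $M_\star$ and the $M_k$, $k\ge1$, are uniformly bounded and uniformly Lipschitz. Lemma~\ref{lem:ent}(b), which does not require real coefficients, applies to $W(z)=L_k(z)^{-1}L_k(\e^{\mathrm is}z)$. It gives $\nm{L_k(\e^{\mathrm is}\cdot)-L_k}=O(s)$ uniformly in $k$, and the same holds for $L_\star$.

Thus $\delta_k=L_k-L_\star$ has a derivative that is bounded in $L_2$. As $\nm{\delta_k}\to0$, we get $\nm{\delta_k}_\infty\to0$. The asymptotic factor follows from \eqref{eq:theta}. Uniform convergence of $E_k$ follows from $E-E_\star=(\cH\delta-E_\star\delta)L^{-1}$, because $\cH$ has finite-dimensional range. \qed

\subsection{Proof of Theorem~\ref{thm:damped}}
Write $a=|L|$ and $c=|L_\star|$, and let $|E|$ be the Euclidean norm. Then $\Gamma=|E|^2-1+1/a\ge-1$, and the update reads $\Sigma^+=\Sigma+\alpha a^2\Gamma$. For a level $\Lambda\ge1$, chosen below, set
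\[
\Gamma_0=\frac{384\Lambda}{\mu^2},\qquad\alpha=\frac1{32\Gamma_0},\qquad t_\Lambda=\int_{\{c>\e^\Lambda\}}c^2\log^2c .
\]

\paragraph{Step 1: Two Properties of the Optimal Weight.}
Let $v$ be real and bounded, and let $h=h[v]$. The function $S_\star\bar h$ is strictly anticausal, so $\Pi_+(E_\star L_\star h)=2\Pi_+(S_\star v)$. Since $|S_\star|\le c$ and $c\ge1$, \eqref{eq:coercive} gives
\begin{equation}\label{eq:HS}
\nm{L_\star h[v]}^2\le(2+\sqrt2)^2\mu^{-2}\nm{cv}^2\le12\mu^{-2}\int c^2v^2 .
\end{equation}
This is a Helson--Szeg\H{o} inequality \cite{hs} whose constant depends only on the margin.

Next, take $L_\star(\infty)>0$ and note that $L_\star-1=\cQ^{-1}\Pi_+(U_\star-1+E_{\rm RO}^*\Pi_-E_\star)$. Step 4 of the proof of Theorem~\ref{thm:rate}, with $M=1$, gives $\nm{U_\star-1}^2\le3J_\star/\mu^2$. Also $\nm{E_\star}^2=\int(1-1/c)\le J_\star$. Both functions are bounded by $2$, so Lemma~\ref{lem:Lq} gives $\nm{L_\star-1}_q^q\le\kappa\mu^{-5}J_\star$. Since $q\ge2+\mu/4$,
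\[
t_\Lambda\le\kappa\mu^{-7}\e^{-\mu\Lambda/8}J_\star .
\]
Take $\Lambda=\kappa_1\mu^{-1}\log(2/(\mu\eps))$, with $\kappa_1$ so large that $384t_\Lambda/\mu^2\le\eps J_\star$. This fixes $\kappa_0$.

\paragraph{Step 2: The Potential.}
Let $\Phi=\int\phi$, where at each frequency
\[
\phi=\int_{c^2-c}^{\Sigma}\Big(1-\frac{c^2}{\psi(s)}\Big)ds=\int_c^a\Big(1-\frac{c^2}{t^2}\Big)(2t-1)\,dt\ \ge0 .
\]
If $a\ge c/2$, then $\phi\le4(a-c)^2$. Otherwise $\phi\le2c^2\log c$ and $c^2\le4(a-c)^2$. By \eqref{eq:x},
\begin{equation}\label{eq:Phi}
\Phi\le24\Lambda\mu^{-2}\gap+2t_\Lambda .
\end{equation}
Since $\psi'\le2$ and $\psi(\Sigma)=a^2$, we have $\int_\Sigma^{\Sigma^+}ds/\psi(s)\ge\frac12\log(1+2\alpha\Gamma)$ for either sign of $\Gamma$. With $f(t)=\log(1+2\alpha t)/(2\alpha)$, this gives
\begin{equation}\label{eq:drop}
\frac{\Phi-\Phi^+}{\alpha}\ge\int\big(c^2f(\Gamma)-a^2\Gamma\big).
\end{equation}

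\paragraph{Step 3: Removing the Peaks.}
Let $\mathcal B=\{\Gamma>\Gamma_0\}$. Set $v=\frac12\log(2\Gamma/\Gamma_0)$ on $\mathcal B$ and $v=0$ elsewhere. Let $X=\e^{-h[v]}L_\star$ and $\xi=\nm{X-L_\star}^2$. Direct expansion gives
\[
j(X)-J(M)=\int\Gamma(|X|^2-a^2)-\int\frac{(|X|-a)^2}{a}-\nm{\Pi_+(EX)}^2 .
\]
Here $\Pi_+(EX)=(E-E_\star)X+\Pi_+(E_\star(X-L_\star))$, whose squared norm is at least $\frac12\nm{(E-E_\star)X}^2-\xi$. By \eqref{eq:lower}, and because $|X|=c$ outside $\mathcal B$,
\begin{equation}\label{eq:trunc}
\int\Gamma(|X|^2-a^2)\ge\gap-2\xi+\int_{\mathcal B^c}\Big[\frac{(c-a)^2}a+\frac{c^2}2|E-E_\star|^2\Big].
\end{equation}
We now compare $c^2f(\Gamma)$ with $\Gamma|X|^2$. Outside $\mathcal B$, use $\Gamma=|E|^2-|E_\star|^2+1/a-1/c$ and $(|E|+1)^2\le4\Gamma_0$ to get
\[
c^2(\Gamma-f(\Gamma))\le2\alpha c^2\Gamma^2\le16\alpha\Gamma_0c^2|E-E_\star|^2+4\alpha(c-a)^2/a .
\]
This is at most the bracket in \eqref{eq:trunc}. On $\mathcal B$, put $y=\Gamma/\Gamma_0>1$. Then
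\[
c^2f(\Gamma)-\Gamma|X|^2=c^2\Gamma_0\big(16\log(1+y/16)-\tfrac12\big)\ge\tfrac12c^2\Gamma_0\log(2y)=\Gamma_0c^2v,
\]
as one checks at $y=1$ and by differentiating. So \eqref{eq:drop} becomes
\begin{equation}\label{eq:drop2}
\frac{\Phi-\Phi^+}\alpha\ge\gap-2\xi+\Gamma_0\int c^2v .
\end{equation}

\paragraph{Step 4: The Cost of the Cutoff.}
Since $v\ge0$, we have $|1-\e^{-h[v]}|\le|h[v]|$. So \eqref{eq:HS} gives $\xi\le12\mu^{-2}\int c^2v^2$. We split this integral into three parts.
\begin{itemize}
\item The set $\{v\le2\Lambda\}$ contributes at most $2\Lambda\int c^2v$.
\item The set $\{v>2\Lambda,\ c>\e^{v/2}\}$ contributes at most $4t_\Lambda$.
\item On the rest, $c^2v^2\le\e^{2v}=2\Gamma/\Gamma_0\le8|E-E_\star|^2/\Gamma_0$, because $|E|^2\ge\Gamma>4$. By \eqref{eq:growth}, it contributes at most $8\gap/\Gamma_0$.
\end{itemize}
With our choice of $\Gamma_0$, \eqref{eq:drop2} yields $(\Phi-\Phi^+)/\alpha\ge\gap/2-96t_\Lambda/\mu^2$.

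As long as $\gap>\eps J_\star$, we therefore have $\Phi-\Phi^+\ge\alpha\gap/4$, and $\Phi\le25\Lambda\mu^{-2}\gap$ by \eqref{eq:Phi}. If this holds at steps $0,\dots,k$, then $\gap(M_0)\le J_\star$ gives
\[
\eps J_\star<\frac{4\Phi_k}\alpha\le\frac{100\Lambda}{\alpha\mu^2}\Big(1-\frac{\alpha\mu^2}{100\Lambda}\Big)^kJ_\star .
\]
Since $\Lambda/(\alpha\mu^2)\le\kappa\mu^{-6}\log^2(2/(\mu\eps))$, the bound on $k$ follows. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

\paragraph{Step 1: The Grid.}
Let $w(\gamma)=\gamma J_\star=\min_K\int\tr C_K(I-C_K/\gamma)^{-1}$, with the minimum over $\nm{C_K}_\infty<\gamma$. By \eqref{eq:R}, $\mathcal R_\star(r)=\inf_{\gamma>\gro}(\gamma r^2+w(\gamma))$. The function $w$ is nonincreasing, and $w\ge\nm T^2$.

Suppose $\gamma\ge2\gro/\eta$, and put $s=\nm{\sC-I}$. With $L_\star(\infty)\succ0$, Lemma~\ref{lem:ent} gives $\nm{L_\star-I}^2\le2s^2$. As $\nm{\cH}^2\le\eta/2$,
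\[
J_\star\le(\nm G+\sqrt\eta\,s)^2-s^2\le\nm G^2/(1-\eta).
\]
So $w(\gamma)\le\nm T^2/(1-\eta)$ for such $\gamma$. Now round any $\gamma>\gro$ up to the next grid point, or down to the last one if it lies beyond the grid. This shows that
\begin{equation}\label{eq:grid}
\min_i\big(\gamma_ir^2+w(\gamma_i)\big)\le\mathcal R_\star(r)/(1-\eta)\qquad\text{for all }r>0 .
\end{equation}

\paragraph{Step 2: The Blended Controller.}
Fix $\gamma=\gamma_i$. Let $g=\gap(M)$ and $\chi=\e^{-h_1}(1+h_2)^{-\eta}$. Both $h_1$ and $h_2$ have nonnegative real part. Hence $\chi\in H_\infty$, $|\chi|\le|\e^{-h_1}|\le1$ and $\widehat E\in\cE$. Also $\sigma_{\max}(\e^{-h_1}(E-E_{\rm RO}))\le2$.

Where $|h_1|>\eta$, we have $|1+h_2|^{-\eta}\le\eta$, so $\sigma_{\max}(\widehat E)\le1+2\eta$. Elsewhere, $\sigma_{\max}(E)\le\e^\eta$ and $|\arg\chi|\le(1+\pi/2)\eta$. There $\widehat E$ is within $(2+\pi)\eta$ of the convex combination $(1-|\chi|)E_{\rm RO}+|\chi|E$. Hence $\nm{\widehat E}_\infty\le1+7\eta$.

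By \eqref{eq:growth} and $\nm{E_\star}_\infty\le1$, we have $\nm{h_1}^2\le2g$. Chebyshev's inequality then gives $\nm{h_2}^2\le4\eta^{-2-2/\eta}g$. Since $|1-\chi|\le|h_1|+|h_2|$ and $\widehat E-E_\star=\chi(E-E_\star)+(1-\chi)(E_{\rm RO}-E_\star)$,
\[
\nm{\widehat E-E_\star}\le\sqrt g+2\sqrt m\,\nm{1-\chi}\le9\eta^{-1-1/\eta}\sqrt{mg}.
\]

\paragraph{Step 3: Its Regret.}
Evaluate \eqref{eq:R} at $(1+8\eta)^2\gamma$. Let $F(s)=s\,(1-s^2/(1+8\eta)^2)^{-1/2}$, acting on singular values. Then
\[
\mathcal R(K,r)\le(1+8\eta)^2\gamma r^2+\gamma\nm{F(\widehat E)}^2 .
\]
On $[0,1+7\eta]$, the function $F$ has Lipschitz constant at most $(2/\eta)^{3/2}$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, and $\nm{F(E_\star)}^2\le J_\star$. Since $mg\le\eta^{3/\eta}J_\star$ and $\eta\le1/80$, we get $\nm{F(\widehat E)}\le(1+\eta)\sqrt{J_\star}$. By \eqref{eq:grid}, the best output is within the factor $(1+8\eta)^2/(1-\eta)\le1+\eps$ of $\mathcal R_\star(r)$.

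\paragraph{Step 4: The Count.}
The margins satisfy $1/\mu_i\le1+1/(i\eta)$, and there are $O(\eta^{-1}\log(1/\eta))$ of them. Thus $\sum_i\mu_i^{-6}=O(\eta^{-6})$. Theorem~\ref{thm:damped} with accuracy $\eta^{3/\eta}$ gives the count for $m=1$. Corollary~\ref{cor:conv} with $\mu_i\ge\eta/2$ gives the general count. \qed

\subsection{The Examples and Proof of Proposition~\ref{prop:unstable}}\label{app:ex}

\paragraph{Step 1: Realization.}
Let $T=c_0(z^{-1}I-\bar A)^{-1}d_0$ be scalar, with $\bar A$ stable and $d_0$ in its range. Put $A_K=\bar A^\top$ and $B_u=c_0^\top$, and solve $P-A_K^\top PA_K=I$. For a large scalar $R$, let $K_0=R^{-1}B_u^\top PA_K$, $A=A_K+B_uK_0$ and $Q=I-K_0^\top RK_0$. Then $A$ is stable, $Q\succ0$, and $P$ solves the Riccati equation with gain $K_0$. So $\bar C$ is a nonzero multiple of $c_0$, and $B_w$ can be chosen to give $T$. The first example uses a nilpotent Jordan block of size two. A diagonal $T$ is realized by a direct sum.

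\paragraph{Step 2: The Plant.}
Let $\gamma=1$, $\zeta=z^{-1}$, $\lambda=0.9$ and $t>0$. For $i=1,2$, let $S_i=t(\zeta-\lambda)^{-i}$. Let $L_i$ be the outer factor of $\psi(|S_i|^2)$ with $L_i(\infty)>0$, and put $G_i=\Pi_-(S_i/L_i)$. Then $G=\operatorname{diag}(G_1,G_2)$ is realized with observable Jordan blocks of sizes one and two. We have $\gro<1$, because $\nm{S_i/L_i}_\infty<1$. By construction $S=\operatorname{diag}(S_1,S_2)$ is a fixed point with $\Gamma=0$, so it is optimal.

\paragraph{Step 3: Linearization.}
The map is smooth, by the implicit function theorem in the Wiener algebra. Its derivative preserves the three-dimensional space of off-diagonal perturbations $(s_{12},s_{21})$ of $S$. The corresponding entries $(u,v)$ of the perturbation of $L$ are the causal solutions of
\[
\bar L_1u+\bar vL_2=\psi^{[1]}\,(\bar S_1s_{12}+\bar s_{21}S_2),\qquad u(\infty)=v(\infty),
\]
where $\psi^{[1]}$ is the divided difference of $\psi$ at $|S_1|^2$ and $|S_2|^2$. The new perturbation is $(\Pi_-(G_1u),\Pi_-(G_2v))$.

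Let $\ell=(1-\lambda\zeta)^{-1}$ and $\Theta=(\zeta-\lambda)\ell$. As $t\to\infty$, we have $\psi^{[1]}\to1$, $L_i/t\to\ell^i$ and $S_i/L_i\to\bar\Theta^i$, all uniformly. So the derivative converges. Use the coordinates $x=\Theta s_{12}\in\operatorname{span}\{\ell\}$ and $y=\Theta^2s_{21}\in\operatorname{span}\{\ell,\ell^2\}$. The limiting equation is $\bar\ell u+\bar v\ell^2=\bar\ell x+\bar y\ell^2$, with solution
\[
u=x+\nu\ell^2,\qquad v=y-\nu\ell,\qquad\nu=\tfrac12\big(y(\infty)-x(\infty)\big).
\]
The new $x$ and $y$ are the orthogonal projections of $u$ and $v$ onto the two spans. They equal $x+\nu\ell/(1-\lambda^2)$ and $y-\nu\ell$. Hence the nonzero linear functional $\nu$ is multiplied by
\[
\frac12-\frac1{2(1-\lambda^2)}=-\frac{81}{38}.
\]
This number is an eigenvalue of the limiting derivative. By continuity, the claim holds for all large $t$. \qed

\end{document}
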